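\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Data Selection via Clustering-Based Sensitivity Sampling:\\
A Short Proof and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the data selection theorem of Axiotis et al.\ (ICML 2024): for a loss
that is H\"older continuous around $k$ cluster centers, $k$ queries suffice to
select $O(\eps^{-2})$ weighted points that estimate the total loss $L$ within
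$\eps(L+2\Phi)$, where $\Phi$ is the weighted clustering cost. We prove this
theorem, for the same sampling distribution, from a one-line variance bound and
Markov's inequality. That line also gives a sharper result: $s$ samples have mean
squared error at most $2L\Phi/s$, and this value can be attained.

As a complement, we show that a different sampling rule, with the same number of
queries and samples, removes the term $\eps L$ altogether.
\end{abstract}

\section{Introduction}

Training a large model on all available data is expensive, and so is running the
model on all of it to find out which examples matter. Data selection asks for a
small weighted subset that represents the dataset, chosen with few evaluations of
the model. Sener and Savarese~\cite{SS18} proposed to guide this choice by a
$k$-center clustering of an embedding of the data.

Axiotis et al.~\cite{ACH24} moved to $(k,z)$-clustering and sensitivity sampling.
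Their algorithm evaluates the loss at the $k$ centers, extrapolates it to the other
points, and samples in proportion to the extrapolated values. Their main theorem
says that the sample preserves the total loss, up to a multiplicative and an
additive error. It leaves two matters open.

(1) The proof goes through Bernstein's inequality. It bounds the second moment of
a sample by a chain of estimates, bounds the largest possible sample separately,
and substitutes both in the exponential tail. A recent low-rank
analogue~\cite{CKM26} keeps the resulting sample size and again concludes with a
concentration inequality. We ask: How much of this does the theorem need?

(2) When the clustering cost is zero, the queries determine the loss of every
point, yet the theorem still allows a relative error of $\eps$. We ask: Can the
error be made to vanish with the clustering cost?

\subsection{Our Approach and Contribution}

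Let $\calD$ be a finite dataset embedded in $\R^d$, with a nonnegative loss $\ell$.
We are given a partition $\calC=(C_1,\dots,C_k)$ of $\calD$, centers
$c_1,\dots,c_k$ at which $\ell$ can be queried, and parameters $z>0$ and
$\Lambda\in\R^k$. The hypothesis is that of~\cite{ACH24}.

\begin{assumption}[$(z,\Lambda)$-well-behaved loss]\label{ass:holder}
Every $e\in C_i$ satisfies $|\ell(e)-\ell(c_i)|\le r(e)$, where
$r(e):=\Lambda_i\|e-c_i\|^z$.
\end{assumption}

We denote the total loss, the weighted clustering cost, and the error of a sample
$S$ with weights $w$ by
\[
L:=\sum_{e\in\calD}\ell(e),\qquad
\Phi:=\sum_{e\in\calD}r(e),\qquad
\Delta(S):=\Bigl|L-\sum_{e\in S}w(e)\ell(e)\Bigr|.
\]

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:holder}, for every integer $s\ge1$,
Algorithm~\ref{alg:sens} queries $\ell$ at the $k$ centers and returns a sample
$S\subseteq\calD$ of at most $s$ points, with nonnegative weights, such that for
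all $\eps>0$,
\[
\E\bigl[\Delta(S)^2\bigr]\le\frac{2L\Phi}{s}
\qquad\text{and}\qquad
\Pr\bigl[\Delta(S)>\eps(L+2\Phi)\bigr]\le\frac{1}{4s\eps^2}.
\]
In particular, $s=\lceil\eps^{-2}\rceil$ gives $\Delta(S)\le\eps(L+2\Phi)$ with
probability at least $3/4$.
\end{thm}

The last sentence is Theorem~1 of~\cite{ACH24}. Our proof rests on one
observation: \emph{the estimate of $L$ obtained from a single draw is unbiased, is
never negative, and never exceeds $L$ by more than $2\Phi$.} Its variance is
therefore at most $L\cdot2\Phi$. Appendix~\ref{app:main} contains the whole
argument.

Three parts of the original proof disappear. The chain of second-moment estimates
becomes the inequality $X^2\le UX$ for $X\in[0,U]$. Bernstein's inequality is not
used, nor is any other bound on exponential moments. Finally, there is no exponent
to evaluate or to tune the sample size against. The only facts we use from
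probability are Markov's inequality and the additivity of variance for independent
variables. This answers question~1. The variance inequality itself is
classical~\cite{BD00}, and Langberg and Schulman~\cite{LS10} used it when they
introduced sensitivity sampling. Our contribution is to see that it proves this
theorem directly, and in a sharper form.

Indeed, the root mean squared error scales with the geometric mean of $L$ and
$2\Phi$ instead of their sum, which answers question~2 for the original algorithm.
In Section~\ref{sec:additive} we go further with another algorithm, whose error
bound does not involve $L$. The proof of Theorem~\ref{thm:main} does not depend on
that section. Earlier work is discussed further in Appendix~\ref{app:related}.

\section{Problem Formulation}

\subsection{Our Model}

We work in the model of~\cite{ACH24}, and write $e$ both for a data item and for
its embedding.

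\begin{definition}[Data Selection, \cite{SS18,ACH24}]\leavevmode
\begin{itemize}
\item \textbf{Input:} $\calD$, the clustering $\calC$ with its centers, $z$,
$\Lambda$, a size $s$, and an oracle for $\ell$.
\item \textbf{Output:} at most $s$ points $S\subseteq\calD$ and weights
$w:S\to\R_{\ge0}$. The aim is to keep both $\Delta(S)$ and the number of oracle
calls small.
\end{itemize}
\end{definition}

If an algorithm adds the same point to $S$ several times, its weights are summed.

\subsection{Assumptions on $\ell$}

Besides nonnegativity, we use only Assumption~\ref{ass:holder}. It compares a point
with its own center and with no other point. It also forces $r(e)\ge0$, so no sign
condition on $\Lambda$ is needed.

\subsection{Clustering Preliminaries}

The quantity $\Phi=\sum_i\Lambda_i\sum_{e\in C_i}\|e-c_i\|^z$ is the
$(k,z)$-clustering cost with weight $\Lambda_i$ on cluster $i$, written
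$\Phi^\Lambda_{\calC,z}(\calD)$ in~\cite{ACH24}. As in the algorithm and the proof
of that paper, it is measured at the centers of Assumption~\ref{ass:holder}.
Appendix~\ref{app:centers} relates it to the cost at optimal centers.

\section{Algorithmic Results}

\subsection{Sensitivity Sampling}

We first recall the $1$-round algorithm of~\cite{ACH24}, leaving the sample size
as a parameter.

\begin{algorithm}[ht]
\caption{Sensitivity-Selection$(\calD,\calC,\Lambda,z,s)$, from~\cite{ACH24}}
\label{alg:sens}
\begin{algorithmic}[1]
\STATE Query $\ell(c_1),\dots,\ell(c_k)$.
\STATE Set $u(e):=\ell(c_i)+r(e)$ for $e\in C_i$, and $U:=\sum_{e\in\calD}u(e)$.
If $U=0$, return $S=\emptyset$.
\STATE Repeat $s$ times independently: draw $e$ with probability $u(e)/U$ and add
it to $S$ with weight $U/(s\,u(e))$.
\STATE \textbf{Output:} $S$ and its weights.
\end{algorithmic}
\end{algorithm}

The analysis reads Assumption~\ref{ass:holder} as two statements about the score
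$u$: it dominates $\ell$, and it overshoots by at most $2r$. The first confines the
estimate from each draw to $[0,U]$, and the second gives $U-L\le2\Phi$. The proof
of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}.

\begin{rem}\label{rem:tight}
The bound $2L\Phi/s$ can hold with equality. Take one cluster with center $0$ and
$\Lambda_1=1$, made of $a\ge1$ items of loss $1$ embedded at $0$ and $b$ items of
loss $0$ embedded at $1$. Then $L=a$, $\Phi=b$ and $U=a+2b$. A single draw
estimates $L$ by $U$ with probability $a/U$ and by $0$ otherwise, so its variance
is $aU-a^2=2L\Phi$.
\end{rem}

\subsection{Removing the Multiplicative Error}\label{sec:additive}

By Remark~\ref{rem:tight}, the mean squared error of Algorithm~\ref{alg:sens} does
grow with $L$. The reason is that it spends samples on a part of the loss that is
already known, namely $\hat\ell(e):=\ell(c_i)$ for $e\in C_i$. Sampling only the
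unknown part gives the following.

\begin{thm}\label{thm:additive}
Suppose that Assumption~\ref{ass:holder} holds and that the centers belong to
$\calD$. For every integer $s\ge1$, Algorithm~\ref{alg:strat} queries $\ell$ at the
$k$ centers and returns a sample $S\subseteq\calD$ of at most $s$ points, with
nonnegative weights, such that $\E[\Delta(S)^2]\le\Phi^2/s$. In particular,
$s=\lceil\eps^{-2}\rceil$ gives $\Delta(S)\le2\eps\Phi$ with probability at
least $3/4$.
\end{thm}

\begin{algorithm}[ht]
\caption{Stratified-Selection$(\calD,\calC,\Lambda,z,s)$}
\label{alg:strat}
\begin{algorithmic}[1]
\STATE Query $\ell(c_1),\dots,\ell(c_k)$. Set
$\hat L:=\sum_{e\in\calD}\hat\ell(e)$ and $S:=\emptyset$. If $\Phi=0$, go to
line~5.
\STATE Sort the points with $r(e)>0$ by nondecreasing $\hat\ell(e)/r(e)$. In this
order, give them consecutive intervals of lengths $r(e)$ that tile $[0,\Phi)$. Let
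$e(t)$ be the point whose interval contains $t$.
\STATE Set $h:=\Phi/s$ and $I_j:=[(j-1)h,jh)$ for $j=1,\dots,s$.
\STATE Independently for $j=1,\dots,s-1$, draw $t_j$ uniformly from $I_j$ and add
$e(t_j)$ to $S$ with weight $h/r(e(t_j))$.
\STATE Set $R:=\hat L-\sum_{e\in S}w(e)\hat\ell(e)$. If $R>0$, add a center $c$ of
largest loss to $S$ with weight $R/\ell(c)$.
\STATE \textbf{Output:} $S$ and its weights.
\end{algorithmic}
\end{algorithm}

Line~5 makes the sample exact on $\hat\ell$, provided that $R$ is not negative.
Sorting the points and skipping the last block ensures this, because each draw can
be charged to the next block. The proof is in Appendix~\ref{app:additive}. Note
that this estimator may be biased and may put a large weight on one center. The
theorem concerns $\Delta(S)$, and we make no claim that this sample is better for
training.

\appendix

\section{Preliminaries}

\subsection{Further Related Work}\label{app:related}

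\paragraph{Sensitivity sampling.}
The argument closest to ours is that of Langberg and Schulman~\cite{LS10}. They
show that sampling in proportion to sensitivity bounds of total $T$ gives variance
at most $T-1$ times the squared mean. With $T=U/L$, this is the first inequality
in~\eqref{eq:main} below, which is also a case of the Bhatia--Davis
inequality~\cite{BD00}. The term $-1$ matters little for clustering coresets,
where $T$ is of order $k$. Here $T\le1+2\Phi/L$, and keeping that term is what
produces the product $L\Phi$.

Bachem, Lucic and Krause~\cite[Section~2.3]{BLK17} treat a single cost function by
rescaling the samples to $[0,1]$ and applying Hoeffding's inequality. That route
can be adapted to the present setting. Like the one in~\cite{ACH24}, it gives a
logarithmic dependence on the failure probability, which is preferable when that
probability must be very small. Both routes rest on an exponential-moment
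inequality, which the constant-probability theorem does not require, and both
leave an error $\eps L$ when $\Phi=0$.

\paragraph{Correcting weights.}
Algorithm~\ref{alg:strat} combines known ideas. Stratification and the difference
estimator, which samples only the deviation from a known proxy, are standard in
survey sampling~\cite{SSW92}. Feldman and Langberg~\cite{FL11} sample by distance
to the centers and place correcting weights, possibly negative, on the centers.
Charging each block of a sorted list to its neighbor is the device behind linear
grouping in bin packing~\cite{FVL81}. We are not aware of an earlier statement of
Theorem~\ref{thm:additive}.

\subsection{Clustering Preliminaries}\label{app:centers}

Let $\Phi^*:=\sum_i\Lambda_i\min_{c\in\R^d}\sum_{e\in C_i}\|e-c\|^z$. The notation
in the statement of Theorem~1 of~\cite{ACH24} refers to $\Phi^*$, while its
algorithm and proof use $\Phi$. The two agree when each $c_i$ is an optimal center
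of $C_i$. More generally, if $\Phi\le\alpha\Phi^*$ for some $\alpha\ge1$, then
Theorem~\ref{thm:main} with $s=\lceil\alpha\eps^{-2}\rceil$ gives
$\E[\Delta(S)^2]\le2\eps^2L\Phi^*\le\eps^2(L+2\Phi^*)^2/4$. Hence
$\Delta(S)\le\eps(L+2\Phi^*)$ with probability at least $3/4$.

For arbitrary centers, no algorithm has this guarantee with $\Phi^*$, so $\Phi$ is
the right reading. Let $k=z=\Lambda_1=1$, and let $\calD$ consist of $c_1=0$ and
$n$ points of $[1,1+1/n]$, so that $\Phi^*\le2$. Give loss $1$ to a uniformly
random one of these $n$ points and loss $0$ to all others.
Assumption~\ref{ass:holder} holds. With probability at least $1-(s+1)/n$, the query
and the $s$ selected points all miss the special point, and then
$\Delta(S)=1>\frac16(L+2\Phi^*)$.

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $u(e)=\ell(c_i)+r(e)$ for $e\in C_i$, Assumption~\ref{ass:holder} says that
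\[
\ell(e)\le u(e)\le\ell(e)+2r(e),
\qquad\text{and summing gives}\qquad U\le L+2\Phi.
\]
In particular, $\ell$ vanishes wherever $u$ does. If $U=0$ the empty sample is
therefore exact, so assume $U>0$.

The estimate $\sum_{e\in S}w(e)\ell(e)$ is the average of $s$ independent copies of
$X:=U\ell(e)/u(e)$, where $e$ is drawn with probability $u(e)/U$. We have $\E[X]=L$
and $0\le X\le U$, so $X^2\le UX$. Thus
\begin{equation}\label{eq:main}
\E\bigl[\Delta(S)^2\bigr]=\frac{\E[X^2]-L^2}{s}\le\frac{UL-L^2}{s}
\le\frac{2L\Phi}{s}.
\end{equation}
As $2L\Phi\le(L+2\Phi)^2/4$, Markov's inequality for $\Delta(S)^2$ gives
$\Pr[\Delta(S)>\eps(L+2\Phi)]\le1/(4s\eps^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}\label{app:additive}

\begin{proof}
Line~5 is well defined, since $R>0$ implies $\hat L>0$ and hence $\ell(c)>0$. The
algorithm adds at most $s$ points, all with positive weights. If $\Phi=0$, then
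$\ell=\hat\ell$ and $R=L$, so the output is exact. Otherwise define, for
$t\in[0,\Phi)$,
\[
f(t):=\frac{\hat\ell(e(t))}{r(e(t))},\qquad
g(t):=\frac{\ell(e(t))-\hat\ell(e(t))}{r(e(t))}.
\]
The function $f$ is nonnegative and nondecreasing, and $\int_0^\Phi f\le\hat L$. By
Assumption~\ref{ass:holder}, $|g|\le1$, and $\ell(e)=\hat\ell(e)$ whenever
$r(e)=0$. Therefore $\int_0^\Phi g=L-\hat L$.

Monotonicity gives $hf(t_j)\le\int_{I_{j+1}}f$ for each $j<s$, so
$R=\hat L-\sum_{j<s}hf(t_j)\ge0$. Line~5 thus adds exactly $R$ to the weighted loss
of the sample, which becomes
\[
R+\sum_{j<s}h\bigl(f(t_j)+g(t_j)\bigr)=\hat L+\sum_{j<s}hg(t_j).
\]
Subtracting $L=\hat L+\int_0^\Phi g$ leaves
\[
\sum_{j<s}\Bigl(hg(t_j)-\int_{I_j}g\Bigr)-\int_{I_s}g.
\]
The $s-1$ terms in parentheses are independent, with mean zero and variance at most
$h^2$ each. The last term is a constant of absolute value at most $h$. Hence
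$\E[\Delta(S)^2]\le sh^2=\Phi^2/s$, and Markov's inequality gives
$\Pr[\Delta(S)>2\eps\Phi]\le1/(4s\eps^2)$.
\end{proof}

\end{document}
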